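\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbf W_{\mathrm{out}}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\st}[2]{\genfrac\{\}{0pt}{}{#1}{#2}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Sharp depth--width trade-offs for untrained layers in the\\ Physics-Informed Broad Learning System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpropagation-free solvers for partial differential equations (PDEs) freeze random hidden layers and fit only a linear output. The Physics-Informed Broad Learning System (PIBLS) rests on the premise that a second random layer, the enhancement nodes, supplies power that one layer lacks. This article determines how much it can supply. In every dimension and under every input distribution, a target approximated by $L$ layers of centered Gaussian weights at size $N$ is approximated by one random layer at size $\exp(O(\log^LN))$. This is sharp, even if the single layer is fully trained. A spherical layer of thickness $1/D$ in dimension $D$ requires size $\exp(\Theta(D^{1/L}))$, so each untrained layer gives a superpolynomial gain. Under the published PIBLS initialization, the enhancement nodes can be removed at the nearly polynomial cost $N^{O(\log\log N)}$. With shifted feature biases, one linear least-squares solve of size $\exp(O(\sqrt D))$ resolves a Poisson problem for which every one-hidden-layer network needs $\exp(\Omega(D))$ nodes.
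\end{abstract}

\section{Introduction}
Mesh-free PDE solvers represent the unknown field by a neural network and minimize the residual of the equation. Physics-informed neural networks do so by gradient descent~\cite{PINN}. Solvers based on extreme learning machines (ELMs) draw one hidden layer at random and reduce the task to least squares~\cite{PIELM,locELM}. Optimal Sobolev rates and spectral rates are now known for such single-layer trial spaces~\cite{FuWang,MingYu}.

The Broad Learning System (BLS) passes its random feature nodes through a second random layer and uses both layers as a basis~\cite{BLS}. Its cascaded variants use further layers~\cite{BLS2}. Yu et al.~\cite{Yu} applied it to PDEs in order to overcome the limited expressiveness of ELMs; see also~\cite{Khatun}. They reported large gains in accuracy and proved universality in Sobolev spaces. One random layer is already universal, however, so their theorem leaves open whether enhancement nodes can do anything that a moderately wider single layer cannot.

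Existing theory does not settle this question. Depth separations~\cite{ES,Daniely,Safran,BGO,ZhuRen} use deep networks whose hidden weights are designed for the target. In~\cite{SafranLee} the first layer is random, but the weights entering the second nonlinearity are trained. When all hidden layers are random, a wide network acts as a kernel method~\cite{DFS}, and deep and shallow ReLU kernels on the sphere have essentially the same approximation properties~\cite{BB}. Tian~\cite{Tian} separates Monte Carlo variance bounds of composed kernels under one specially chosen sampling law. We know of no earlier superpolynomial advantage of untrained centered layers over all shallow networks for a target fixed before the draw, and of no general dimension-free limit on such an advantage.

This article proves both, with matching exponents. Its contributions are the following.
\begin{itemize}
\item Any $L$ Gaussian layers of size $N$ can be replaced by one random layer of size $\exp(O(\log^LN))$. The dimension, input distribution, target, biases and bounded Lipschitz activations are arbitrary, and no infinite-width limit is taken (Theorem~\ref{thm:sim}).
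\item For the $\tanh$ activations and uniform initialization of~\cite{Yu}, the replacement has size $N^{O(\log\log N)}$ (Theorem~\ref{thm:sim}).
\item The exponent $L$ is optimal, and untrained networks form a strict depth hierarchy (Theorem~\ref{thm:sharp}). The gain comes from biases that place the feature nodes in a tail of the activation.
\item The least-squares PIBLS solver attains the optimal gain on a high-dimensional Poisson problem (Theorem~\ref{thm:pde}).
\end{itemize}

\section{Methodology}
This section fixes the architecture and the solver. Throughout, $\Omega$ is the closed unit ball of $\R^D$, $\mu$ is a Borel probability measure on $\Omega$, and $\|\cdot\|_\mu$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. The depth $L$ is fixed. Positive constants $c,C$ may change from line to line. They depend only on $L$ and, in Section~\ref{sec:results}, on a fixed accuracy and a fixed profile.

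\subsection{The network structure}
A \emph{system of depth $L$} has random hidden layers
\[
z^0(x)=x,\qquad z^\ell(x)=\phi_\ell\big(z^{\ell-1}(x)\mathbf W_\ell+\beta_\ell\big)\in\R^{n_\ell},\quad \ell=1,\dots,L,
\]
and output $\hat u=[z^1\mid\cdots\mid z^L]\,\W$. Only $\W$ is fitted. The case $L=1$ is an ELM. The case $L=2$ is PIBLS, with feature nodes $z^1$ and enhancement nodes $z^2$.

\subsection{Physics-informed least-squares formulation}
Consider $\Delta u=f$ in $\Omega$ with $u=g$ on $\partial\Omega$. The solver draws independent points $x_1,\dots,x_M$ from $\mu$ and $x_1',\dots,x_M'$ uniformly from $\partial\Omega$, and minimizes
\begin{equation}\label{eq:loss}
\frac1M\sum_{i=1}^M|\Delta\hat u(x_i)-f(x_i)|^2+\frac1M\sum_{i=1}^M|\hat u(x_i')-g(x_i')|^2+\lambda\|\W\|_2^2 .
\end{equation}
This is the linear solver of~\cite{Yu} with the ridge term of~\cite{BLS}. Our lower bounds do not depend on how $\W$ is computed.

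\section{Approximation capability of enhancement layers}
We first limit what random depth can achieve. The proof shows that the covariance of a deep node, with one argument frozen, is close to a mixture of plane waves of controlled total weight. Duality transfers this property to all targets.

\begin{definition}[Size]\label{def:size}
A system \emph{approximates $u$ within $\epsilon$ at size $N$} if its widths and weight scales are at most $N$ and, with probability at least $1/2$, some $\W$ satisfies $\|\W\|_1\le N$ and $\|u-\hat u\|_\mu\le\epsilon$.
\end{definition}

The target is fixed before the hidden layers are drawn, but all hyperparameters may be tuned to it. The weight scales are the numbers $\sigma_\ell$, $R$ and $R'$ below. A bound on the output weights is also used in~\cite{YS}.

\begin{definition}[Fourier Norm]
If $F(x)=\int e^{i\omega\cdot x}\,dm(\omega)$ on $\R^D$ for a finite complex measure $m$, then $\|F\|_{\mathcal F}$ is the total variation of $m$.
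\end{definition}

This norm is submultiplicative and dominates the supremum norm. It equals $1$ on $e^{-\lambda|\Pi(x-y)|^2}$ for $\lambda\ge0$ and any orthogonal projection $\Pi$. The \emph{Fej\'er mean} of a function on $[-H,H]$ means that of its $4H$-periodic extension by reflection. It obeys the same upper and lower bounds as the function. If the function is $\Lambda$-Lipschitz, the mean of order $J$ has uniform error at most $C\Lambda H/\sqrt J$.

\begin{assumption}[Gaussian System]\label{as:G}
Each $\phi_\ell:\R\to[-1,1]$ is $1$-Lipschitz. All weights are independent, and those in $\mathbf W_\ell$ have law $\mathcal N(0,\sigma_\ell^2)$. The biases are independent of the weights and otherwise arbitrary.
\end{assumption}

\begin{assumption}[Standard PIBLS]\label{as:U}
Here $L=2$ and $\phi_1=\phi_2=\tanh$. The entries of $\mathbf W_1$ and $\beta_1$ are uniform on $[-R,R]$, those of $\mathbf W_2$ are uniform on $[-R',R']$, and all are independent. The vector $\beta_2$ is independent of them and otherwise arbitrary.
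\end{assumption}

The two assumptions are alternatives. The second includes Algorithm~1 of~\cite{Yu}.

Under Assumption~\ref{as:G}, fix a node $h$ and condition on the biases. Suppose $z^{\ell-1}(y)$ and $z^{\ell-1}(x)$ have Gram matrix $Q$. Their inner products with the columns of $\mathbf W_\ell/\sigma_\ell$ then form independent $\mathcal N(0,Q)$ pairs. Hence the $2\times2$ Gram matrices form a Markov chain, and
\[
\E[h(y)h(x)]=\Psi(\operatorname{Gram}(y,x))
\]
for a function $\Psi$ that does not depend on $D$. Write $\partial^k\Psi(Q)[H_1,\dots,H_k]$ for the derivative $\partial_{t_1}\cdots\partial_{t_k}\Psi(Q+\sum_at_aH_a)$ at $t=0$. The key fact is that each layer sharpens $\Psi$ by only a logarithmic factor.

\begin{lemma}[Regularity of the Covariance]\label{lem:reg}
Let Assumption~\ref{as:G} hold with widths at most $N$, and let $K\ge\max\{2,\log N\}$ be an integer. For $0\le k\le K$ and $0\preceq H_1,\dots,H_k\preceq Q$,
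\[
|\partial^k\Psi(Q)[H_1,\dots,H_k]|\le C^K(CK^L)^k .
\]
\end{lemma}

\begin{proof}
We may fix the biases and suppose that $h$ lies in layer $L$. Let $\Psi_\ell(Q)$ be the conditional mean of $h(y)h(x)$ given that the Gram matrix in layer $\ell$ is $Q$. Say that $\Psi_\ell$ has \emph{type} $(M,\Theta)$, where $\Theta\ge K$, if all its derivatives as in the statement are bounded by $M\Theta^k$. We show that $\Psi_{L-1}$ has type $(1,CK)$, and that type $(M,\Theta)$ for $\Psi_\ell$ implies type $(81^KM,CK\Theta)$ for $\Psi_{\ell-1}$.

\step{Likelihood ratios.}
Choose coordinates on the range of $Q$ in which $Q=I$, and put $E=\sum_at_aH_a$. The density of $\mathcal N(0,I+E)$ relative to $\mathcal N(0,I)$ is
\[
\det(I+E)^{-1/2}\exp\big(\tfrac12g^\top E(I+E)^{-1}g\big).
\]
In particular, each $\Psi_\ell$ is smooth among matrices with a given range. For a set $B$ of $b\ge1$ indices, let $p_B(g)$ be the mixed derivative of this density at $0$ in the variables $t_a$, $a\in B$. Then $\E p_B=0$. On the complex polydisc of radius $1/(2b+2|g|^2)$ in these variables, the density has modulus at most $2e^{b/2}$. Cauchy's estimate gives
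\begin{equation}\label{eq:score}
|p_B(g)|\le\big(7(K+|g|^2)\big)^{b}.
\end{equation}
Since $(\E|g|^{2K})^{1/K}\le CK$, the function $\Psi_{L-1}$ has type $(1,CK)$.

For the inductive step, write $\Psi_{\ell-1}(Q)=\E\Psi_\ell(\sum_{i\le n}A_i)$. Here $n\le N$, $A_i=a_ia_i^\top$, and $a_i\in\R^2$ is a function of the $i$th Gaussian pair $g_i$. Put
\[
S_I=\sum_{i\notin I}A_i,\qquad \Delta_I=\sum_{I'\subseteq I}(-1)^{|I'|}\Psi_\ell(S_{I'}).
\]
Differentiating the product of the $n$ densities yields
\begin{equation}\label{eq:expand}
\partial^k\Psi_{\ell-1}(Q)[H_1,\dots,H_k]
=\sum_{\alpha:[k]\to[n]}\E\Big[\Delta_{\operatorname{im}\alpha}\prod_{i\in\operatorname{im}\alpha}p_{\alpha^{-1}(i)}(g_i)\Big].
\end{equation}
Indeed, the terms with $I'=\emptyset$ are those of the product rule. Every other term has mean zero, because $S_{I'}$ is independent of $g_i$ for $i\in I'$.

\step{Summing the differences.}
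We claim that, for any vectors $a_i$ and any $j\le K$,
\begin{equation}\label{eq:diff}
\sum_{|I|=j}|\Delta_I|\le81^KM\,(6\Theta)^j/j! .
\end{equation}
Remove $2K$ disjoint blocks of indices in turn. Each block is a basis of maximal volume for the span of the remaining vectors, chosen among those vectors (a barycentric spanner~\cite{AK}). It is empty if that span is zero. The union $U$ of the blocks has at most $4K$ elements. If $i\notin U$, Cramer's rule expresses $a_i$ in each block $B$ with coefficients in $[-1,1]$. Therefore $A_i\preceq2\sum_{b\in B}A_b$.

Let $|I|=j$ and $J=I\cap U$. At least $K$ blocks avoid $I$, so $A_i\preceq(2/K)S_I$ for $i\notin U$. Consequently $S_J\preceq3S_I$. For $i\notin U$ set $r_i=a_i^\top S_J^+a_i$, where $+$ denotes the pseudoinverse. These numbers depend on $I$ only through $J$, and
\[
\sum_{i\notin U}r_i\le2,\qquad A_i\preceq r_iS_J\preceq3r_iS_I .
\]
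Now $\Delta_I$ is a signed sum of $2^{|J|}$ forward differences in the directions $A_i$, $i\in I\setminus U$, each based at a matrix dominating $S_I$. Writing each difference as the integral of a derivative gives
\[
|\Delta_I|\le2^{|J|}M\prod_{i\in I\setminus U}3\Theta r_i .
\]
For fixed $J$, these products sum to at most $(6\Theta)^{j-|J|}/(j-|J|)!$. This is at most $(6\Theta)^j/j!$ because $\Theta\ge K$. Finally $\sum_{J\subseteq U}2^{|J|}\le3^{4K}$, which proves~\eqref{eq:diff}.

\step{Induction.}
There are $j!\st kj$ maps $\alpha$ with a given image of size $j$, where $\st kj$ is a Stirling number of the second kind. From $\st kj\le\binom kjk^{k-j}$ we get
\begin{equation}\label{eq:stirling}
\sum_j\st kj s^j\le(s+k)^k\qquad(s\ge0).
\end{equation}
By \eqref{eq:score}--\eqref{eq:stirling}, the derivative in~\eqref{eq:expand} has modulus at most
\[
81^KM(7\Theta)^k\,\E\big(7(K+\max_i|g_i|^2)\big)^k .
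\]
Since $(\E\max_i|g_i|^{2K})^{1/K}\le CKn^{1/K}\le CK$, this is at most $81^KM(CK\Theta)^k$.
\end{proof}

In the next two lemmas, $T$ exceeds a sufficiently large constant.

\begin{lemma}[Gaussian Covariances]\label{lem:G}
Let Assumption~\ref{as:G} hold with widths and scales at most $e^T$. For each node $h$ and each $y\in\Omega$, the function $x\mapsto\E[h(y)h(x)]$ is uniformly within $e^{-T}$ on $\Omega$ of a function with Fourier norm at most $\exp(CT^L)$.
\end{lemma}

\begin{proof}
We reduce to one variable and then expand in Gaussians.

\step{Reduction.}
Write $y=|y|\mathbf e$ with $|\mathbf e|=1$, and put $t=\mathbf e\cdot x$ and $\tau=|x-t\mathbf e|^2$. The covariance equals
\[
F(t,\tau)=\Psi\begin{pmatrix}|y|^2&|y|t\\|y|t&t^2+\tau\end{pmatrix}.
\]
By induction, $\E|z^\ell(x)-z^\ell(x')|^2\le e^{3\ell T}|x-x'|^2$. Applying this in dimension two shows that $F$ is $e^{CT}$-Lipschitz in $(t,\sqrt\tau)$. Taking a Fej\'er mean in $t$, we find $\tau_0=e^{-CT}$ and $J\le e^{CT}$ with
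\[
\Big|F(t,\tau)-\sum_{|j|\le J}F_j(\tau+\tau_0)e^{i\pi jt/2}\Big|\le e^{-2T}\qquad(|t|\le1,\ 0\le\tau\le1).
\]
Each $F_j$ is an average of the functions $F(t,\cdot)$ with weights of modulus at most $1$.

Let $K=\lceil C_1T\rceil$ with $C_1$ large. For $\lambda\ge0$, the function $e^{i\pi jt/2}e^{-\lambda(\tau+\tau_0)}$ of $x$ has Fourier norm at most $1$. It thus suffices to approximate each $F_j$ within $3e^{-K}$ on $[\tau_0,2]$ by $\int_0^\infty e^{-\lambda\tau}dm(\lambda)$, where $m$ has total variation at most $\exp(CK^L)$.

\step{Bandwidth.}
Put $f(s)=F_j(e^s)$ for $s\in\R$. Apply Lemma~\ref{lem:reg} with all directions equal to $\operatorname{diag}(0,\tau)$. The identity $(\tau\partial_\tau)^k=\sum_i\st ki\tau^i\partial_\tau^i$ and~\eqref{eq:stirling} show that $f$ has $K$ bounded derivatives, with $\|f^{(K)}\|_\infty\le(CK^L)^K$.

Fix a Schwartz function $\kappa$ of integral $1$ whose Fourier transform is supported in $[-1,1]$. Let $P$ be convolution with $\kappa_\Xi(s)=\Xi\kappa(\Xi s)$. It commutes with differentiation and satisfies $\|(I-P)g\|_\infty\le C\|g'\|_\infty/\Xi$. For $\Xi=C_2K^L$ with $C_2$ large, we obtain $\|(I-P)^Kf\|_\infty\le e^{-K}$. Equivalently,
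\[
\|f-\kappa_\Xi*f_1\|_\infty\le e^{-K},\qquad f_1=\sum_{i<K}(I-P)^if,\qquad\|f_1\|_\infty\le C^K .
\]

\step{Deconvolution.}
The function $\varrho(s)=\exp(s-e^s)$ has Fourier transform $\Gamma(1-i\omega)$. By Stirling's formula, $1/\Gamma(1-i\omega)$ and its derivative are $O(e^{2|\omega|})$. Hence $\kappa_\Xi=\varrho*b$ with $\|b\|_1\le C\|\hat b\|_{H^1}\le e^{C\Xi}$. With $a=b*f_1$, we have $\|a\|_\infty\le e^{C\Xi}$ and
\[
(\kappa_\Xi*f_1)(\log\tau)=\int_0^\infty a(-\log\lambda)\,\tau e^{-\lambda\tau}\,d\lambda .
\]
Truncate the integral at $C_3\Xi/\tau_0$, and replace the factor $\tau$ by $(1-e^{-\eta\tau})/\eta$ with $\eta=e^{-C_3\Xi}$. For $C_3$ large, each change costs at most $e^{-K}$ on $[\tau_0,2]$. The result has the required form, with total variation at most $e^{C\Xi}$.
\end{proof}

For standard PIBLS, the feature biases are centered and as widely spread as the weights. This gives a doubling property and a much smaller bound. Write $\sinc t=(\sin t)/t$.

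\begin{lemma}[Uniform Covariances]\label{lem:U}
Let $(w,b)$ be uniform on $[-R,R]^{D+1}$, let $z(x)=\tanh(w\cdot x+b)$, and let $n,R,|\lambda|\le e^T$. For each $y\in\Omega$, the function
\[
x\longmapsto\mathcal K_\lambda(y,x)=\big(\E\sinc(\lambda z(x)-\lambda z(y))\big)^n
\]
is uniformly within $e^{-T}$ on $\Omega$ of a function with Fourier norm at most $\exp(CT\log T)$.
\end{lemma}

\begin{proof}
Put $\gamma=1-\sinc$, so that $\gamma(t)\asymp\min\{1,t^2\}$ and $0\le\gamma\le5/4$. The function in question is $(1-d)^n$, where $d(x)=\E\gamma(\lambda z(x)-\lambda z(y))$.

\step{Doubling.}
Define
\[
F_r(\alpha,\beta)=\min\big\{1,\lambda^2[\tanh(R\alpha+Rr\beta)-\tanh(R\alpha)]^2\big\},\qquad\Phi(r)=\int_{[-1,1]^2}F_r .
\]
The function $\Phi$ is continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi\le4$. For $m\ge1$ we have $\tanh'(mt)\le\tanh'(t)$, so $F_r(m\alpha,m\beta)\le m^2F_r(\alpha,\beta)$. It follows that
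\begin{equation}\label{eq:dil}
\int_{[-m,m]^2}F_r\le m^4\Phi(r),\qquad\int_{[-1/m,1/m]^2}F_r\ge m^{-4}\Phi(r),\qquad\Phi(2r)\le8\Phi(r).
\end{equation}
Let $x=y+r\mathbf e$ with $|\mathbf e|=1$. The pair $(\alpha,\beta)=(w\cdot y+b,\,w\cdot\mathbf e)/R$ is centered and log-concave. Its covariance has trace at most $1$ and determinant at least $1/9$. Such a density is at most $C$, and is at least $c$ on $[-c,c]^2$~\cite[Theorem~5.14]{LV}. Its superlevel set at height $c/e$ is convex, contains this square and has bounded area, so it has bounded diameter. By log-concavity, the density is therefore at most $Ce^{-c|(\alpha,\beta)|}$. Summing~\eqref{eq:dil} over concentric squares gives
\[
d(x)\asymp\Phi(|x-y|).
\]
Let $r_0$ be the largest $r\in(0,2]$ with $n\Phi(r)\le C_0T$. Then $nd\le CT$ on the ball $B=\{|x-y|\le2r_0\}$. If $x\in\Omega$ and $|x-y|>r_0$, then $4n\ge n\Phi(|x-y|)\ge C_0T$. For $C_0$ large, such points satisfy
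\begin{equation}\label{eq:far}
|1-d(x)|^n\le\max\{e^{-nd(x)},4^{-n}\}\le e^{-2T}.
\end{equation}

\step{Local approximation.}
Let $H=Rr_0T$ and $\chi_\alpha(t)=\gamma(\lambda\tanh(R\alpha+t)-\lambda\tanh(R\alpha))$. Since $\tanh$ is monotone and $|\gamma'(t)|\le C\min\{|t|,1/|t|\}$, the variation of $\chi_\alpha$ on $[-H,H]$ satisfies
\[
V_\alpha\le CT\big(F_{r_0}(\alpha,T)+F_{r_0}(\alpha,-T)\big)\le CT\int_{T\le|\beta|\le T+1}F_{r_0}(\alpha,\beta)\,d\beta .
\]
The density of $\alpha$ is at most $Ce^{-c|\alpha|}$, so~\eqref{eq:dil} gives $\E V_\alpha\le CT^5\Phi(r_0)\le CT^6/n$.

Because $\chi_\alpha(0)=0$, the $j$th Fourier coefficient of its periodic extension has modulus at most $CV_\alpha/(1+|j|)$. A Fej\'er mean $\tilde\chi_\alpha$ of order $e^{CT}$ therefore has error at most $e^{-4T}$ and absolute coefficient sum at most $CTV_\alpha$. Set $\tilde d(x)=\E\tilde\chi_\alpha(w\cdot(x-y))$. Then $0\le\tilde d\le5/4$ and $\|\tilde d\|_{\mathcal F}\le CT^7/n$. For $x\in B$, Hoeffding's inequality gives $\mathbb P(|w\cdot(x-y)|>H)\le2e^{-T^2/8}$, so $|d-\tilde d|\le2e^{-4T}$ on $B$.

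In particular $n\tilde d\le CT$ on $B$. For $C_1$ large, the function
\[
P=\sum_{j\le C_1T}\binom nj(-\tilde d)^j
\]
is thus within $e^{-2T}$ of $(1-d)^n$ on $B$, and $\|P\|_{\mathcal F}\le\exp(CT\log T)$.

\step{Localization.}
Put $g(x)=(3/4)^{|x-y|^2/r_0^2}$ and $\zeta=\sum_{j\ge k/2}\binom kjg^j(1-g)^{k-j}$. Then $0\le\zeta\le1$ and $\|\zeta\|_{\mathcal F}\le3^k$. Binomial tail bounds give $\zeta\ge1-e^{-k/8}$ when $|x-y|\le r_0$. They give $\zeta\le e^{-k/18}$ outside $B$, where $g<1/3$. Take $k=\lceil C_2T\log T\rceil$ with $C_2$ large, so that $|\zeta P|\le e^{-2T}$ outside $B$. Together with~\eqref{eq:far}, these estimates show that $\zeta P$ is within $Ce^{-2T}$ of $(1-d)^n$ throughout $\Omega$.
\end{proof}

\begin{theorem}[Replacement by One Random Layer]\label{thm:sim}
Fix any $D$, any $\mu$, any $N\ge16$, and a system satisfying Assumption~\ref{as:G} or Assumption~\ref{as:U}. There are a probability measure $\pi$ on $\R^D$ and an integer $N^*$ with
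\[
\log N^*\le\begin{cases}C(\log N)^L&\text{under Assumption~\ref{as:G}},\\ C\log N\,\log\log N&\text{under Assumption~\ref{as:U}},\end{cases}
\]
such that the following holds for every $u\in L^2(\mu)$ that the system approximates within $\epsilon$ at size $N$. Draw $\omega_j\sim\pi$ and $b_j$ uniform on $[0,2\pi]$, all independently. With probability at least $0.99$, there are coefficients with $\sum_j|c_j|\le N^*$ and
\[
\Big\|u-\sum_{j=1}^{N^*}c_j\cos(\omega_j\cdot x+b_j)\Big\|_\mu\le\epsilon+\frac1N .
\]
\end{theorem}

\begin{proof}
We may assume that the widths and scales are at most $N$. Let $g$ range over real functions with $\|g\|_\mu\le1$, and put $\hat g(\omega)=\int g(x)e^{i\omega\cdot x}d\mu$, so that $|\hat g|\le1$. Call a positive measure \emph{admissible} if it does not depend on $g$ and its mass obeys a bound of the form stated for $N^*$. Let $T=C_1\log N$ with $C_1$ large, and let $\eta=1/(8LN^5)$.

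\step{Correlations.}
We claim that each node $h$ has an admissible measure $\nu_h$ with
\begin{equation}\label{eq:corr}
\E\langle g,h\rangle^2\le\int|\hat g|\,d\nu_h+\eta .
\end{equation}
Let $\mathcal K$ be a kernel from Lemma~\ref{lem:G} or Lemma~\ref{lem:U}, and let $M$ be the Fourier norm bound there. By uniform continuity, we can choose measures $m_y$ that are piecewise constant in $y$, have variation at most $M$, and represent $\mathcal K(y,\cdot)$ within $2e^{-T}$. Put $\nu_0=\int|m_y|\,d\mu(y)$. The Cauchy--Schwarz inequality in $y$ gives
\begin{equation}\label{eq:form}
\iint g(y)\mathcal K(y,x)g(x)\,d\mu\,d\mu\le\Big(M\int|\hat g|\,d\nu_0\Big)^{1/2}+2e^{-T}\le e^TM\int|\hat g|\,d\nu_0+3e^{-T}.
\end{equation}
This proves~\eqref{eq:corr} under Assumption~\ref{as:G}.

Under Assumption~\ref{as:U}, an enhancement node is $h=\tanh(v\cdot z^1+b')$, where $|v\cdot z^1|\le N^2$. Replace $t\mapsto\tanh(t+b')$ on $[-N^2,N^2]$ by a Fej\'er mean with error at most $\eta/2$. It has at most $N^C$ frequencies $\lambda_j$, which are bounded by $N^C$ and do not depend on $b'$. Its coefficients are bounded by $1$. Hence
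\[
\E\langle g,h\rangle^2\le N^C\sum_j\E\big|\langle g,e^{i\lambda_jv\cdot z^1}\rangle\big|^2+\eta/2 .
\]
The $j$th expectation is the quadratic form of $\mathcal K_{R'\lambda_j}$ with $n=n_1$, so~\eqref{eq:form} applies. For a feature node $h=\tanh(w\cdot x+b)$, use a Fej\'er mean of $\tanh$ on $[-N^C,N^C]$. As $\E(w\cdot x+b)^2\le N^2$, Chebyshev's inequality controls the error outside this interval. We get $\E\langle g,h\rangle^2\le N^C\sum_j\E|\hat g(\lambda_jw)|+\eta$, which again has the form~\eqref{eq:corr}.

\step{Duality.}
Put $t=(\langle g,u\rangle-\epsilon)_+$. With probability at least $1/2$ we have $t\le N\max_h|\langle g,h\rangle|$. There are at most $LN$ nodes, so the admissible measure $\nu=2N^2\sum_h\nu_h$ satisfies
\[
t^2\le2N^2\sum_h\E\langle g,h\rangle^2\le\int|\hat g|\,d\nu+\frac1{4N^2}.
\]
The set $\mathcal C=\{\operatorname{Re}\int a(\omega)e^{i\omega\cdot x}d\nu:|a|\le N\}$ is convex and weakly compact in $L^2(\mu)$. Its support function is $N\int|\hat g|\,d\nu$. Therefore
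\[
\operatorname{dist}(u,\mathcal C)=\sup_g\Big(\langle g,u\rangle-N\int|\hat g|\,d\nu\Big)\le\epsilon+\sup_t(t-Nt^2)+\frac1{4N}=\epsilon+\frac1{2N}.
\]

\step{Sampling.}
We finish by the usual sampling argument~\cite{Barron,RR}. Enlarge $\nu$ if necessary so that its mass $|\nu|$ is at least $1$, and let $\pi=\nu/|\nu|$. The point of $\mathcal C$ nearest to $u$ is the mean of
\[
2|\nu|\operatorname{Re}\big(a(\omega)e^{-ib}\big)\cos(\omega\cdot x+b),
\]
whose coefficient is bounded by $2N|\nu|$. By Chebyshev's inequality, an average of $N^*=\lceil1600N^4|\nu|^2\rceil$ independent copies is within $1/(2N)$ of this mean with probability at least $0.99$.
\end{proof}

\section{Results}\label{sec:results}
We now show that the Gaussian bound in Theorem~\ref{thm:sim} is attained on one family of targets. We treat one hidden layer first, then $L$ random layers, and finally the PDE solver. Table~\ref{tab} summarizes the outcome.

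\begin{table}[ht]
\centering
\caption{\textbf{Cost of a spherical layer of thickness $1/D$ in dimension $D$}, at relative error $1/2$. The first row counts nodes only. The other rows use Definition~\ref{def:size}.}\label{tab}
\begin{tabular}{ll}
\toprule
Model & Size\\
\midrule
One hidden layer, arbitrary trained weights & $\exp(\Omega(D))$\\
Standard PIBLS & $\exp(\Omega(D/\log D))$\\
Gaussian PIBLS with the best biases & $\exp(\Theta(\sqrt D))$\\
Best Gaussian system of depth $L$ & $\exp(\Theta(D^{1/L}))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Benchmark setup}
From now on, $\mu$ is the law under which $|x|^2$ is uniform on $[0,1]$ and $x/|x|$ is independent and uniform on the sphere. Fix a nonzero smooth function $\psi$ supported in $[-1,1]$, and define the spherical layer
\[
u_\delta(x)=\psi\big((2|x|^2-1)/\delta\big),\qquad\|u_\delta\|_\mu\asymp\sqrt\delta .
\]
The thickness $\delta$ is always smaller than a suitable constant.

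\subsection{Performance of one hidden layer}
The next bound is of a known type. Radial ridge approximation was reduced to polynomial approximation in~\cite{KLM}. Related high-dimensional bounds appear in~\cite{ES,Daniely,BGO}, and~\cite{ZhuRen} uses a rank argument to allow unrestricted weights. We include a proof because we need the exact order in $\delta$.

\begin{lemma}[Ridge Sums]\label{lem:ridge}
Let $D\ge1/\delta$, and let $F(x)=\sum_{i\le n}f_i(w_i\cdot x)$ with arbitrary continuous $f_i$ and $n\le e^{c/\delta}$. Then $\|u_\delta-F\|_\mu\ge0.9\|u_\delta\|_\mu$.
\end{lemma}

\begin{proof}
Choose $d=2\alpha+2$ with $\alpha$ even and $d\sim c_0/\delta$, where $c_0$ is small. The measure $\mu$ is the average of its analogues on $d$-dimensional subspaces. Restricting to a suitable subspace does not increase the error, so we may take $D=d$.

Put $w(t)=(4t(1-t))^\alpha$ and $d\nu=w(|x|^2)\,d\mu$. This measure is proportional to $(1-|x|^2)^\alpha dx$. Let $V_k$ be the space of $\nu$-orthogonal polynomials of degree $k$. For each $j$, the radial functions in $V_{2j}$ form a line, and these lines span the radial part of $L^2(\nu)$.

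\step{High degrees.}
Let $\mathbf e$ be a unit vector. Given $\mathbf e\cdot x=s$, the orthogonal component of $x$ is $\sqrt{1-s^2}$ times a symmetric vector whose law does not depend on $s$. Conditional expectation given $s$ therefore maps polynomials to polynomials of no higher degree. Thus the $k$th orthogonal polynomial in $s$ belongs to $V_k$. It follows that the projection $F_k$ of $F$ onto $V_k$ has leading form $\sum_ic_i(w_i\cdot x)^k$.

Let $k=2j$, and let $Y$ be a homogeneous harmonic polynomial of degree $k-2i$ with unit norm on the sphere. The element of $V_k$ with leading form $|x|^{2i}Y$ is $p_i(|x|^2)Y$, where $p_i$ is the monic Jacobi polynomial for the weight $t^{k-2i+\alpha}(1-t)^\alpha$~\cite{DX}. Up to factors depending only on $k$ and $d$, its squared $\nu$-norm and the squared Frobenius norm of the symmetric tensor of $|x|^{2i}Y$ are, respectively,
\[
i!\,(k-i+\alpha)!\,(i+\alpha)!\,(k-i+2\alpha)!\qquad\text{and}\qquad i!\,(k-i+\alpha)! .
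\]
The first is the Jacobi norm formula. The second follows from $\Delta(|x|^{2i}Y)=4i(k-i+\alpha)|x|^{2i-2}Y$, since $\Delta$ is adjoint to multiplication by $|x|^2$ in the Fischer inner product. Different values of $i$ are orthogonal in both norms. The ratio of the two expressions decreases for $0\le i\le j$, so it is smallest on the radial line. Hence the radial share of $\|F_k\|_\nu^2$ is at most the radial share of the squared Frobenius norm of its leading tensor.

As a $d^j\times d^j$ matrix, this tensor has rank at most $n$. The radial line is spanned by $\mathcal R=\E\theta^{\otimes2j}$, with $\theta$ uniform on the sphere. The radial share is therefore at most $n\|\mathcal R\|_{\rm op}^2/\|\mathcal R\|_{\rm F}^2$. The matrix $\mathcal R$ has the same nonzero spectrum as the integral kernel $(\theta\cdot\theta')^j$. Thus $\|\mathcal R\|_{\rm op}\le m_j$ and $\|\mathcal R\|_{\rm F}^2=m_{2j}$, where
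\[
m_j=\E|\theta_1|^j=\frac{\Gamma(d/2)\Gamma((j+1)/2)}{\sqrt\pi\,\Gamma((j+d)/2)} .
\]
Moments are log-convex, so $m_j^2/m_{2j}$ is nonincreasing. Stirling's formula gives $m_d^2/m_{2d}=(27/64)^{d/2+o(d)}\le0.7^d$. Hence the projection of $F$ onto the radial lines with $j\ge d$ has norm at most $\sqrt{n\,0.7^d}\,\|F\|_\nu\le0.1\|F\|_\nu$.

\step{Low degrees.}
If $P(t)$ has degree less than $d$, then $q=P\sqrt w$ is a polynomial of degree less than $2d$. The orthonormal Legendre polynomials of $[0,1]$ are uniformly bounded on $[1/4,3/4]$, so $q^2\le Cd\int_0^1q^2$ there. In the variable $t=|x|^2$, the support of $u_\delta$ has length at most $\delta$. Therefore
\[
|\langle u_\delta,P\rangle_\nu|\le\sqrt{Cd\delta}\,\|u_\delta\|_\nu\|P\|_\nu\le0.1\|u_\delta\|_\nu\|P\|_\nu .
\]
The two steps give $|\langle u_\delta,F\rangle_\nu|\le0.2\|u_\delta\|_\nu\|F\|_\nu$, and so $\|u_\delta-F\|_\nu^2\ge0.96\|u_\delta\|_\nu^2$. Finally, $w\le1$ everywhere, while $w\ge(1-\delta^2)^\alpha=1-O(\delta)$ on the support of $u_\delta$.
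\end{proof}

\subsection{Performance of $L$ random layers}
Suppose a node fires only when its input exceeds $\sqrt T$ standard deviations. Its firing rate is about $e^{-T/2}$, and a relative change of $1/T$ in the input variance changes this rate by a constant factor. The next layer has centered weights, but it receives the number of firing nodes as its own input variance. Each layer of width $e^{CT}$ thus magnifies radial detail by a factor $T$. Rare half-spaces detect radii in a similar way in Nazarov's random polytopes~\cite{Nazarov}, and radial functions are built from averages of random nodes in~\cite{SES}.

\begin{lemma}[Variance Amplification]\label{lem:amp}
Fix $\epsilon\in(0,1)$ and put $T=\delta^{-1/L}$. There is a smooth radial function $U$ on $\R^D$ with $\|U-u_\delta\|_\mu\le\epsilon\|u_\delta\|_\mu$ and the following property. For every $n\ge e^{CT}$, there is a Gaussian system of depth $L$, with widths $n$, scales at most $n$ and output weights $\|\W\|_1\le n$, such that
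\begin{equation}\label{eq:mc}
\big(\E|\hat u(x)-U(x)|^2\big)^{1/2}\le e^{CT}n^{-1/2}\log n\qquad(x\in\R^D).
\end{equation}
The last two layers use $\tanh$, and any earlier layers use $s=(1+\tanh)/2$. The same holds with centered uniform weights if $e^{CT}\|x\|_\infty$ is added to the right side.
\end{lemma}

\begin{proof}
Let $Z$ be standard normal, $\theta=\sqrt T$ and $p=\mathbb P(Z>\theta)\asymp e^{-T/2}/\sqrt T$.

\step{Magnification.}
Define $G_0(q)=\mathbb P(\sqrt qZ>\theta)/p$ for $q\ge0$. This function is strictly increasing and bounded by $e^T$, with
\[
G_0(1)=1,\qquad G_0'(q)\asymp Tq^{-3/2}e^{T(1-1/q)/2}.
\]
In particular, $G_0$ is $e^{CT}$-Lipschitz, and $G_0'\asymp T$ for $|q-1|\le1/T$. Let $H$ be its $(L-1)$-fold iterate. The chain rule gives $H'\asymp T^{L-1}$ for $|q-1|\le cT^{1-L}$. By monotonicity,
\begin{equation}\label{eq:mag}
|H(q)-1|\ge c\min\{1,T^{L-1}|q-1|\}\qquad(q\ge0).
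\end{equation}
Since $\delta=T^{-L}$, we can write $\psi((q-1)/\delta)=f(e^{-H(q)})$. Here $f$ is a bounded $CT$-Lipschitz function on $[-1,1]$, supported within $C/T$ of $1/e$.

\step{Polynomial profile.}
For $m\ge T$, convolve $f(\cos t)$ with the normalized Jackson kernel $(\sin(mt/2)/\sin(t/2))^{2L+2}$. This kernel is at most $Cm(1+m|t|)^{-2L-2}$ on $[-\pi,\pi]$. We obtain a polynomial $P(y)=\sum_ka_ky^k$ of degree at most $(L+1)m$. The Lipschitz bound near the support of $f$ and the decay of the kernel elsewhere give
\[
|P(y)-f(y)|\le C(T/m)\,(1+T|y-1/e|)^{-L}\qquad(|y|\le1).
\]
By~\eqref{eq:mag}, at $y=e^{-H(q)}$ this is at most $C(T/m)[\delta+(1+|q-1|/\delta)^{-1}]$. Under $\mu$, the variable $q=2|x|^2$ is uniform on $[0,2]$. Taking $m=\lceil CT/\epsilon\rceil$ therefore gives
\[
\|P(e^{-H(2|x|^2)})-u_\delta\|_\mu\le\tfrac\epsilon2\|u_\delta\|_\mu .
\]
The polynomial $P$ is bounded by $C$ on $[-1,1]$, so its Chebyshev expansion shows that $\sum_k|a_k|\le e^{CT}$.

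Now $P(e^{-q})=\E\kappa_0(\sqrt qZ)$ for $\kappa_0(t)=\sum_ka_k\cos(\sqrt{2k}\,t)$. Multiply $\kappa_0$ by a smooth cutoff to obtain $\kappa$, supported in $[-\rho_0,\rho_0]$ with $\rho_0=e^{CT}$. We can arrange that $|\kappa|+|\kappa'|\le e^{CT}$ and that the expectation changes by at most $e^{-T}$ for $q\le e^T$.

\step{Smooth activations.}
For $A\ge1$ put
\[
G(q)=\frac{\E\,s(A(\sqrt qZ-\theta))^2}{p},\qquad\kappa_A(y)=\frac12\int\kappa'(t)\tanh(A(y-t))\,dt,\qquad\Lambda(q)=\E\kappa_A(\sqrt qZ).
\]
Integration by parts gives $|\kappa_A-\kappa|\le e^{CT}/A$. Also $|s(t)^2-\mathbf 1_{t>0}|\le2e^{-2|t|}$, and the density of $\sqrt qZ$ on $[\theta/2,3\theta/2]$ is bounded uniformly in $q$. Hence $|G-G_0|\le C/(pA)$. Define
\[
U(x)=\Lambda\big(G^{\circ(L-1)}(2|x|^2)\big).
\]
The Lipschitz bounds on $G_0$ and $\kappa$ give $|U-P(e^{-H(2|x|^2)})|\le e^{-T}+e^{CT}A^{-1/2}$ on $\Omega$. Fix $A=e^{C_1T}$ with $C_1$ large. Then $\|U-u_\delta\|_\mu\le\epsilon\|u_\delta\|_\mu$. The identity $\partial_q\E g(\sqrt qZ)=\frac12\E g''(\sqrt qZ)$ shows that $G$ and $\Lambda$ are smooth on $[0,\infty)$, with their first three derivatives bounded by $e^{CT}$.

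\step{The network.}
Let the vectors $v_i^\ell$ have independent centered entries of variance $1$, either Gaussian or uniform. Set
\[
y^0=\sqrt2\,x,\qquad y_i^\ell=(np)^{-1/2}\,s\big(A(v_i^\ell\cdot y^{\ell-1}-\theta)\big)\quad(1\le\ell<L).
\]
These are rescaled nodes with bias $-A\theta$; the rescaling is absorbed into the next weight matrix. In layer $L-1$ we use $\tanh=2s-1$, so the nodes are $z_i=2\sqrt{np}\,y_i^{L-1}-1$. Let $b_j$ be independent and uniform on $[-\rho,\rho]$, where $\rho=\rho_0+p^{-1/2}\log n$. The last layer consists of
\[
h_j=\tanh\Big(A\Big(\frac{v_j^L\cdot z}{2\sqrt{np}}+b_j\Big)\Big)=\tanh\big(A(v_j^L\cdot y^{L-1}+B_j)\big),\qquad B_j=b_j-\frac{\sum_iv^L_{ji}}{2\sqrt{np}} .
\]
If $L=1$, use the second expression with $B_j=b_j$. Take
\[
\hat u=\frac\rho n\sum_{j=1}^n\kappa'(-B_j)\,h_j .
\]
The scales are at most $e^{CT}$, and $\|\W\|_1\le e^{CT}\log n\le n$.

\step{Concentration.}
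For a $1$-Lipschitz function $g$, the difference $|\E g(v\cdot y)-\E g(|y|Z)|$ vanishes for Gaussian weights. For uniform weights, the Wasserstein form of the Berry--Esseen theorem~\cite[Chapter~3]{CGS} bounds it by $C\sum_i|y_i|^3/|y|^2\le C\|y\|_\infty$. Note that $\|y^\ell\|_\infty\le(np)^{-1/2}$ for $\ell\ge1$.

Given the preceding layer, $|y^\ell|^2$ is an average of $n$ independent terms in $[0,1/p]$. Its mean is $G(|y^{\ell-1}|^2)$, up to an error $e^{CT}\|y^{\ell-1}\|_\infty$ in the uniform case. By induction, $|y^{L-1}|^2$ differs from $G^{\circ(L-1)}(2|x|^2)$ in root mean square by at most $e^{CT}n^{-1/2}$, plus $e^{CT}\|x\|_\infty$ in the uniform case.

Except with probability at most $1/n$, we have $|\sum_iv_{ji}^L|\le2\sqrt n\log n$. For such $v_j^L$, the variable $B_j$ is uniform on an interval of length $2\rho$ containing $[-\rho_0,\rho_0]$. Averaging $\rho\kappa'(-B_j)h_j$ over $b_j$ then gives exactly $\kappa_A(v_j^L\cdot y^{L-1})$. The mean of the latter over $v_j^L$ is $\Lambda(|y^{L-1}|^2)$, up to the Berry--Esseen error. The $n$ summands are conditionally independent and bounded by $e^{CT}\log n$. Since $\Lambda$ is $e^{CT}$-Lipschitz, \eqref{eq:mc} and its uniform version follow.
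\end{proof}

\begin{theorem}[Depth Hierarchy for Untrained Layers]\label{thm:sharp}
Fix $L\ge1$ and $\epsilon\in(0,3/4]$. Let $\delta$ be small and $D\ge1/\delta$. Let $N_L$ be the least integer size at which some Gaussian system of depth $L$ approximates $u_\delta$ within $\epsilon\|u_\delta\|_\mu$. Then
\[
c\,\delta^{-1/L}\le\log N_L\le C\,\delta^{-1/L}.
\]
The upper bound is also achieved with centered uniform weights when $D\ge\exp(C\delta^{-1/L})$. Standard PIBLS requires size at least $\exp\big(c/(\delta\log(1/\delta))\big)$.
\end{theorem}

\begin{proof}
For the upper bounds, apply Lemma~\ref{lem:amp} with accuracy $\epsilon/2$ and $n=\lceil e^{CT}\rceil$, and use Markov's inequality. In the uniform case, use also $\int\|x\|_\infty^2\,d\mu\le(\int\sum_ix_i^4\,d\mu)^{1/2}\le\sqrt{3/D}$.

Conversely, suppose size $N$ suffices. Apply Theorem~\ref{thm:sim} at size $N'=\max\{N,1/\delta\}$. It gives a sum of $N^*$ ridge functions with error at most $\frac34\|u_\delta\|_\mu+\delta<0.9\|u_\delta\|_\mu$. Lemma~\ref{lem:ridge} forces $\log N^*\ge c/\delta$. Thus $(\log N')^L\ge c/\delta$ for Gaussian systems, and $\log N'\log\log N'\ge c/\delta$ for standard PIBLS. For small $\delta$, either inequality implies $N'=N$ and the stated bound.
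\end{proof}

By Lemma~\ref{lem:ridge}, every one-hidden-layer network needs $\exp(c(\log N_L)^L)$ nodes for this target. The Gaussian bound of Theorem~\ref{thm:sim} is therefore optimal up to the constant in the exponent. Taking $\delta=(C/\log D)^L$ with $L\ge2$ gives a target of size polynomial in $D$ at depth $L$, whose size at depth $L-1$ is $\exp(\Omega((\log D)^{L/(L-1)}))$.

\subsection{Performance on a Poisson problem}
It remains to show that the solver finds the good output weights from the equation alone. As in~\cite{Yu}, we use a manufactured solution.

\begin{theorem}[Separation of PDE Solvers]\label{thm:pde}
For every large $D$, there is a Dirichlet problem $\Delta u=f$ on $\Omega$ with a smooth radial solution $U$ such that the following hold.
\begin{enumerate}
\item For every $n\ge e^{C\sqrt D}$, there is a Gaussian $\tanh$ PIBLS with $n$ feature nodes and $n$ enhancement nodes for which the minimizer of~\eqref{eq:loss}, with $M=\lceil n^C\rceil$ and $\lambda=n^{-3}$, satisfies $\|\hat u-U\|_\mu\le n^{-1/9}\|U\|_\mu$ with probability at least $0.9$.
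\item Relative error $1/2$ requires $e^{cD}$ nodes for any one-hidden-layer network with continuous activations. It requires size $e^{cD/\log D}$ for standard PIBLS, and size $e^{c\sqrt D}$ for any Gaussian PIBLS.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $U$ and the Gaussian system from Lemma~\ref{lem:amp}, with $L=2$, $\delta=1/D$ and $\epsilon=0.1$, so that $T=\sqrt D$. Set $f=\Delta U$ and $g=U|_{\partial\Omega}$. Relative error $1/2$ for $U$ implies relative error at most $0.65$ for $u_\delta$. Part~2 thus follows from Lemma~\ref{lem:ridge} and Theorem~\ref{thm:sharp}.

\step{Residual.}
Let $\hat u_0$ be the output constructed in Lemma~\ref{lem:amp}, and let $\mathbf e$ be a unit vector. For $1\le k\le3$, given the feature layer, $\partial_{\mathbf e}^k(v_j^2\cdot y^1)$ is centered Gaussian with variance at most $e^{CT}n^{-1}\sum_i|v_i^1\cdot\mathbf e|^{2k}$. By the chain rule, $\partial_{\mathbf e}^3(\hat u_0-U)(x)$ has root mean square at most $e^{CT}\log n$ for $|x|\le2$. Compare $\partial_{\mathbf e}^2$ with a second difference of step $n^{-1/6}$ and apply~\eqref{eq:mc}. This gives
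\[
\E|\Delta(\hat u_0-U)(x)|^2\le D^2e^{CT}n^{-1/3}\log^2n\qquad(x\in\Omega).
\]
Let $\mathcal L$ be the population version of the first two terms of~\eqref{eq:loss}. By Markov's inequality, $\mathcal L(\hat u_0)\le n^{-1/4}$ with probability at least $0.99$.

\step{Collocation.}
With probability at least $0.99$, all entries of the vectors $v_i^\ell$ are bounded by $n$. The nodes, their Laplacians, $f$ and $g$ are then bounded by $n^C$. The unregularized loss is a quadratic polynomial in $\W$ with $O(n^2)$ coefficients, each an average of terms bounded by $n^C$. Let $M$ be a sufficiently large power of $n$. By Hoeffding's inequality, with probability at least $0.99$ this loss is within $1/n$ of $\mathcal L$ for all $\|\W\|_1\le2n^2$.

The value of~\eqref{eq:loss} at $\hat u_0$ is then at most $n^{-1/4}+2/n\le1$. The minimizer therefore has $\|\W\|_2\le n^{3/2}$, and hence $\|\W\|_1\le2n^2$. It follows that $\mathcal L(\hat u)\le4n^{-1/4}$.

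\step{Stability.}
Put $v=\hat u-U$. For $\eta>0$ and $\theta$ uniform on the sphere, define
\[
m(r)=\big(\eta+\E_\theta v(r\theta)^2\big)^{1/2},\qquad F(r)=\big(\E_\theta|\Delta v(r\theta)|^2\big)^{1/2}.
\]
Regard $m$ as a smooth radial function. Then $m\Delta m+|\nabla m|^2=\E_\theta(v\Delta v+|\nabla v|^2)$ and $|\nabla m|^2\le\E_\theta|\nabla v|^2$. Hence $\Delta m\ge-F$. Integrating twice in $r$ gives
\[
m(r)\le m(1)+\frac1{D-2}\int_0^1tF(t)\,dt\le m(1)+\|\Delta v\|_\mu .
\]
Letting $\eta\to0$, we obtain $\|v\|_\mu\le2\mathcal L(\hat u)^{1/2}\le4n^{-1/8}$. Since $\|U\|_\mu\asymp D^{-1/2}$, part~1 follows.
\end{proof}

\section{Conclusion}
This article determined the rate at which untrained depth can be exchanged for width. In the worst case, $L$ centered Gaussian layers of size $N$ are worth $\exp(\Theta(\log^LN))$ nodes in a single layer. Enhancement nodes can therefore outperform every shallow network by a superpolynomial factor, and a linear physics-informed solve can realize the gain. The published initialization forfeits most of it, while feature biases placed in a tail of the activation attain it.

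The separations are high-dimensional and do not explain the one- and two-dimensional experiments of~\cite{Yu}. Theorem~\ref{thm:sim} also counts the output weights in the size. It remains open whether that restriction can be dropped, whether the bound for depth $L$ extends to all centered log-concave weights, and whether the factor $\log\log N$ for standard PIBLS is necessary.

\end{document}
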